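# Instance Optimal Learning That Never Loses to the Empirical Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Valiant and Valiant showed that the empirical distribution of $n$ samples can be de-noised as accurately, in $\ell_1$ distance, as if the true probabilities were known up to relabeling. Their guarantee carries an additive $o(1)$ term, so it allows de-noising to do harm on distributions that are easy to learn. We ask whether some harm is unavoidable. For squared Euclidean error it is, since the empirical distribution is admissible for that loss.

We show that for $\ell_1$ error it is not. For all large $n$ there is an instance optimal learner whose expected error is at most that of the empirical distribution *for every discrete distribution, with no additive term*. Its error is strictly smaller whenever the support size exceeds an absolute constant. In particular, the multinomial maximum likelihood estimator is inadmissible under $\ell_1$ loss on every sufficiently large alphabet. Along the way we show that every hard distribution can be de-noised: if the empirical distribution has expected error $\zeta$, then $\Omega(\zeta^3)-o(1)$ of it can be removed, and the exponent $3$ is optimal.

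## 1 Introduction

Suppose that we replace the empirical distribution of a sample by a de-noised estimate. On some distributions we gain a great deal. Must there be others on which we lose?

Write $emp(p,n)$ for the expected $\ell_1$ error of the empirical distribution of $n$ independent draws from $p$. Write $opt(p,n)$ for the least expected error of an algorithm that is told $p$ but receives $n$ draws from a worst-case relabeling of $p$. Valiant and Valiant [VV16, Theorem 1] gave a single learner $\mathcal A$ and a function $err(n)\to0$ such that
$$\mathrm E\|p-\mathcal A\|_1\le opt(p,n)+err(n)\qquad\text{for every discrete }p. \tag{1}$$
Their $err(n)$ decays like an inverse power of $\log n$, while $emp(p,n)$ is often polynomially small. For such $p$, the bound (1) does not say that de-noising is safe. Two examples suggest that safety may be too much to ask.

**Example 1.** Let $p$ be uniform on $n^2$ elements. The empirical distribution has error close to $2$, and assigning probability zero to the elements seen once roughly halves this. Now let $p$ be uniform on $n$ elements. Every element seen once is then estimated exactly, and any change to these estimates is a loss. These two cases are easy to tell apart, but they are joined by a continuum of distributions, and every test has some chance of failing.

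**Example 2.** Suppose that the number of elements of probability $m/n$ is proportional to $1/m$, for $m\le\log^2n$. This is the histogram that [VV16] use to "fatten" their estimate. Among the elements seen $j$ times, the value $m/n$ has weight roughly proportional to $m^{j-1}e^{-m}$. For $j=2$, about $40\%$ of this weight lies below $2/n$ and $31\%$ lies above. For $j=3$ the figures are $46\%$ and $32\%$. In each case the median, which is the best common estimate, is exactly $j/n$, and a small move in either direction loses to first order.

For squared Euclidean error, safety is indeed impossible: a learner that is never worse than the empirical distribution must equal it [Joh71, Ala79]. Our main result is that $\ell_1$ error behaves differently.

**Theorem 1.** *There are absolute constants $k_0,n_0$, a function $err'(n)\to0$, and a learner $q$ such that for every $n\ge n_0$ and every discrete distribution $p$,*
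$$\mathrm E\|p-q\|_1\le\min\{\,emp(p,n),\ \ opt(p,n)+err'(n)\,\}.$$
*Moreover, $\mathrm E\|p-q\|_1<emp(p,n)$ whenever the support of $p$ has at least $k_0$ elements.*

Thus the empirical distribution is inadmissible on every alphabet of size at least $k_0$, finite or infinite. As in Stein's paradox, the threshold on the dimension does not depend on the sample size.

The theorem has three limitations. Our constants $k_0,n_0$ are enormous. Our additive term is $err'=O(err^{1/3}+1/\log n)$, which is larger than that of (1). Finally, as in [VV16], the output is a nonnegative vector that need not sum to one. Instance optimality requires this freedom, as the first distribution of Example 1 shows. We leave open whether a learner whose output sums to one can dominate the empirical distribution.

### 1.1 Our Approach

The main step is a tiny perturbation of the empirical distribution that never loses and has a quantifiable gain. Its source is skewness. The median of a Poisson variable is displaced from its mean, and on average this rewards shrinking the counts slightly.

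The reward is only an average. It oscillates with the fractional part of $np(a)$, and can be negative near integers, as in Example 2. We cancel the oscillation by using a different coordinate. Consider samples in which one heavy element takes all but a constant number of the draws. The heavy element is underestimated exactly when the light elements, together, are overestimated. Adding a statistic of the light counts to the heavy count therefore earns the derivative of that statistic's expectation with respect to the number of light draws. We choose a statistic whose derivative offsets the oscillation.

This yields a gain for all distributions, though it is exponentially small unless there is a heavy element. A second perturbation trades part of that gain for an inverse polynomial gain elsewhere.

We then use this margin to pay for the rare mistakes of a test that decides whether to run $\mathcal A$. The test only has to estimate $emp(p,n)$ within a constant factor, because of the following fact.

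**Proposition 1.** *There is a constant $c_1\in(0,1)$ such that for all large $n$ and every $p$ with $emp(p,n)\ge n^{-1/4}$,*
$$opt(p,n)\le emp(p,n)-c_1\,emp(p,n)^3 .$$
*Conversely, for each $\zeta\in(0,1/2]$ and all $n$ large in terms of $\zeta$, some $p$ has $emp(p,n)=\Theta(\zeta)$ and $opt(p,n)\ge emp(p,n)-O(\zeta^3)$, with absolute implied constants.*

### 1.2 Related Work

Corrections to the empirical distribution go back to Good and Turing [Goo53]. Orlitsky and Suresh [OS15] compared such corrections with the relabeling oracle in Kullback–Leibler divergence. Han, Niles-Weed, Shen and Wu [HNSW25] attained the optimal regret $n^{-2/3}$ for that problem, up to logarithmic factors. All of these guarantees have an additive term.

In $\ell_1$, the empirical distribution is asymptotically minimax on a fixed alphabet [HJW15, KOPS15]. Han, Jiao and Weissman [HJW15] showed that an unnormalized thresholding rule asymptotically halves its worst-case error over distributions of bounded entropy. These are comparisons of worst cases, whereas Theorem 1 compares errors at each $p$.

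**Admissibility.** Shrinkage estimators dominate the usual estimators of several Gaussian means [Ste56] and several Poisson means [CZ75]. In finite sample spaces the classical results mostly point the other way. The multinomial maximum likelihood estimator is admissible under squared and chi-squared losses [Ala79, OS79]. Gutmann [Gut82] showed that Stein's paradox cannot arise from combining independent problems with finite sample spaces. Our construction uses the dependence between multinomial counts, so his theorem does not apply. A technical report of Alam [Ala78] announces inadmissibility under "a non-quadratic loss function"; we have seen only its abstract, which does not name the loss. We know of no earlier domination result for $\ell_1$ loss.

The obstacle in Example 2 is related to the discrete priors of Barnes, Dytso and Poor [BDP25], which produce prescribed Poisson posterior medians. Viewing a gain in risk as something that can be moved across the parameter space is in the spirit of Brown [Bro71].

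**Relation to [VV16].** We use (1) as a black box. We also borrow the device of approximating a function by a combination of Poisson probabilities, which underlies the Chebyshev bumps of that paper.

### 1.3 Definitions

A *learner* maps $n$ draws to a nonnegative vector indexed by the domain. For an element $a$, let $N_a$ be its count and let $\lambda_a=np(a)$. Let $\hat p=N/n$ be the empirical distribution, and let $D$ be the number of distinct elements observed. We write $poi(\mu,j)=e^{-\mu}\mu^j/j!$.

**Definition 1.** The *gain* of a learner $q$ is $gain(q)=n\,(emp(p,n)-\mathrm E\|p-q\|_1)$.

**Definition 2.** Let $\kappa=1/100$. Define $sg(u)=1$ if $u\ge\kappa$, and $sg(u)=-1$ otherwise.

This shifted sign accounts for the corner of the absolute value:
$$|u|-|u-t|\ge t\cdot sg(u)\qquad\text{for }0\le t\le\kappa. \tag{2}$$
Also, for every nondecreasing function $f$,
$$f(y)\,sg(y-\lambda)=f(\lambda+\kappa)\,sg(y-\lambda)+|f(y)-f(\lambda+\kappa)|. \tag{3}$$

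We use the following classical results.

**Fact 1.**

1. (Ramanujan; see [Wat29].) For integers $j\ge1$, $\Pr[Poi(j)\ge j]=\frac12+\vartheta_j\,poi(j,j)$, where $\vartheta_j\ge\frac13$ and $\vartheta_j\to\frac13$.
2. The total variation distance between $Bin(m,r)$ and $Poi(mr)$ is at most $r$ [BH84]. That between $Poi(\mu)$ and $Poi(\mu')$ is at most $|\mu-\mu'|$.
3. (Berry–Esseen; see [KS12].) A binomial or Poisson variable of variance $\sigma^2>0$ has distribution function within $1/(2\sigma)$ of the Gaussian one with the same mean and variance. In particular, its atoms are at most $1/\sigma$.
4. The functions $e^{-u/2}P(u)$, with $P$ a polynomial, are uniformly dense in the continuous functions on $[0,\infty)$ that vanish at infinity [Sto48].

The next lemma, proved in Appendix B, isolates both the skewness and the oscillation. Let $\rho(\lambda)=\lceil\lambda+\kappa\rceil-\lambda-\kappa$. This is a sawtooth of period $1$, with values in $[0,1)$ and mean $1/2$.

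**Lemma 1.** *Let $0\le s\le\lambda$ and $Y\sim Poi(\lambda-s)$.*

*(a) If $s\le\kappa$, then $\mathrm E\,sg(Y+1-\lambda)\ge c_0/\sqrt{1+\lambda}$ for an absolute constant $c_0>0$.*

*(b) As $\lambda\to\infty$, uniformly in $s\le100$,*
$$\sqrt{\pi\lambda/2}\;\mathrm E\,sg(Y+1-\lambda)=\tfrac43-\kappa-\rho(\lambda)-s+o(1).$$

## 2 Beating the empirical distribution

This section constructs the perturbation that never loses. It uses a function $f$ that shrinks light elements and a function $c$ that cancels the sawtooth. Let $\eta=1/20000$. For an integer $L$, put
$$\delta=L^{-1/4},\qquad f(y)=\min(\sqrt y,L)+L^{1/3},$$
and for $\lambda\ge0$ and $x>1$ put
$$G(\lambda,x)=\mathrm E\big[f(Y+1)\,sg(Y+1-\lambda)\big],\qquad Y\sim Poi(\lambda-\lambda/x).$$

**Lemma 2.** *For every sufficiently large $L$ there is a finitely supported $c:\{0,1,\dots\}\to\mathbb R$ with the following properties. The functions $C(\mu)=\sum_jc(j)\,poi(\mu,j)$ and $\Psi(\mu)=\mu C'(\mu)$ satisfy $|C|\le\delta$ and $|\Psi|\le2$ on $[0,\infty)$. For all $\lambda\ge0$ and $x\in[L,(1+\eta)L]$,*
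$$\sqrt{\pi/2}\;G(\lambda,x)+\Psi(\lambda-\lambda/x)\ \ge\ 1.2-1.1\,\lambda/x. \tag{4}$$

We will sum (4) over $d$ light elements whose values $\lambda/x$ total at most $d$. Since the right side is affine, the sum is at least $0.1d$, whatever the individual probabilities are.

Fix such an $L$, with $\eta L$ an integer and $\delta\le\eta/1000$, and fix its function $c$. Then fix an integer $d$ that is sufficiently large in terms of $L$ and $c$. Set
$$T=Ld,\qquad k_0=T+1,\qquad W=\{T,T+1,\dots,(1+\eta)T\},\qquad \ell(m)=1-\frac{2(m-T)}{\eta T}.$$

**Definition 3.** Let $M_a=n-N_a$ and $\Lambda_a=n-\lambda_a$. An element $a$ is *eligible* if $M_a\ge T$ and the first $d$ draws that differ from $a$ are distinct. Let $u_a$ be the probability that $d$ independent draws from $p$, conditioned to differ from $a$, are distinct. If $p(a)=1$, let $u_a=0$.

> **Algorithm 1.**
> **Input:** $n$ draws. **Output:** a vector $q^0$.
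>
> - Let $N'$ and $N''$ be two copies of the vector of counts.
> - *Seed.* Suppose that some eligible $a$ has $M_a\in W$; for large $n$ there is at most one. Let $b_1,\dots,b_d$ be the first $d$ draws that differ from $a$. Decrease each $N'_{b_i}$ by $\epsilon f(N_{b_i})$, and add $\epsilon H$ to $N'_a$, where
> $$H=\sqrt T\Big(\sum_{i=1}^dc(N_{b_i}-1)+4\delta d\,\ell(M_a)\Big).$$
> - *Spread.* For every eligible $a$ with $N_a\ge10$, decrease $N''_a$ by $\epsilon'\binom n{N_a-10}/\binom n{N_a}$.
> - Output $q^0=(N'+N'')/(2n)$.

Both $f$ and $|H|$ are bounded by constants. We choose the constant $\epsilon\in(0,\kappa]$ so that $\epsilon f\le\kappa$ and $\epsilon|H|\le\kappa$ always hold, and we set $\epsilon'=\frac12\epsilon e^{-6T}n^{-10}$. The algorithm looks at the order of the draws only for convenience. By convexity, averaging its output over all orders gives a function of the counts that does at least as well.

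**Theorem 2.** *For all large $n$, the output of Algorithm 1 satisfies $\|q^0-\hat p\|_1\le k_0/n$, and for every discrete distribution $p$,*
$$\mathrm E\|p-q^0\|_1\ \le\ emp(p,n)-n^{-k_0}\,\|p\|_\infty^{10}\,\Pr[D\ge k_0].$$

Lemma 2 and Theorem 2 are proved in Appendix D. Neither depends on (1).

## 3 Switching to the de-noiser

By (1) and Proposition 1, the learner $\mathcal A$ beats the empirical distribution once $emp(p,n)$ is a large multiple of $err(n)^{1/3}$. Below that level, any learner that matches the empirical distribution is already instance optimal up to $o(1)$. We distinguish the two situations with the statistic
$$Z=\frac1n\sum_a\sqrt{N_a}.$$

A hard threshold on $Z$ could be correlated with the error of $\mathcal A$, and (1) controls only the expectation of that error. We therefore switch gradually, with a weight that is concentrated in the multiplicative sense. Let
$$\alpha=\max\Big\{\frac1{\log n},\Big(\frac{432\,err(n)}{c_1}\Big)^{1/3}\Big\},\qquad \theta(y)=\min\Big\{1,\exp\Big(\frac{y-3\alpha}{\alpha}\log^2n\Big)\Big\}.$$

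> **Algorithm 2.**
> **Input:** $n$ draws. **Output:** a vector $q$.
>
> - Compute $Z$, and compute $q^0$ by Algorithm 1.
> - If $Z<2\alpha$, output $q^0$.
> - Otherwise run $\mathcal A$ on the same draws, and output $\theta(Z)\,\mathcal A+(1-\theta(Z))\,q^0$.

**Theorem 1** (restated). *For all large $n$ and every discrete $p$, the expected $\ell_1$ error of Algorithm 2 is at most $\min\{emp(p,n),\,opt(p,n)+9\alpha\}$. It is strictly less than $emp(p,n)$ if the support of $p$ has at least $k_0$ elements.*

The delicate case is that of distributions that rarely show $k_0$ distinct elements, since there the margin in Theorem 2 can be arbitrarily small. We show that the probability of calling $\mathcal A$ is then smaller still. The proof is in Appendix A.

## A Proof of Theorem 1

We deduce the theorem from (1), Proposition 1 and Theorem 2. Write $emp=emp(p,n)$ and $z=\mathrm EZ$. All asymptotic statements are uniform in $p$.

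### A.1 The test statistic tracks the empirical error

Let $N\sim Bin(n,\lambda/n)$ have variance $\sigma^2$, and let $v(\lambda)=\lambda/\sqrt{1+\lambda}$. Then
$$\mathrm E\sqrt N\le\min(\lambda,\sqrt\lambda)\le\sqrt2\,v(\lambda),\qquad \mathrm E|N-\lambda|\le\min(2\lambda,\sqrt\lambda)\le3v(\lambda). \tag{5}$$
Hölder's inequality gives $\mathrm E|X|\ge(\mathrm EX^2)^{3/2}/(\mathrm EX^4)^{1/2}$. Taking $X=\sqrt N$ yields $\mathrm E\sqrt N\ge v(\lambda)$. Taking $X=N-\lambda$, for which $\mathrm EX^4\le\sigma^2+3\sigma^4$, yields $\mathrm E|N-\lambda|\ge v(\lambda)/\sqrt{12}$ when $\lambda\le n/2$. At most one element has $\lambda>n/2$, so summing over the domain gives
$$emp/3\ \le\ z\ \le\ 5\,emp+n^{-1/2}. \tag{6}$$

If every $\lambda_a\le1$, then $z\ge\frac1n\sum_av(\lambda_a)\ge1/\sqrt2$. Hence $z<3\alpha$ implies $\|p\|_\infty\ge1/n$, and Theorem 2 gives
$$\mathrm E\|p-q^0\|_1\le emp-n^{-k_0-10}\Pr[D\ge k_0]\qquad\text{if }z<3\alpha. \tag{7}$$
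Changing one draw changes $Z$ by at most $1/n$. By McDiarmid's inequality,
$$\Pr\big[|Z-z|>n^{-1/3}\big]\le2e^{-2n^{1/3}}. \tag{8}$$
Finally, Cauchy–Schwarz gives $D\ge nZ^2$.

### A.2 The cost of switching

We may assume $\|\mathcal A\|_1\le2$, since replacing a longer vector by zero reduces its error. Then $\Delta=\|p-\mathcal A\|_1-\|p-q^0\|_1$ satisfies $|\Delta|\le3$. By convexity,
$$\mathrm E\|p-q\|_1\le\mathrm E\|p-q^0\|_1+S,\qquad\text{where } S=\mathrm E\big[\theta(Z)\Delta\,;\ Z\ge2\alpha\big].$$

**Case 1: $z\le\alpha$.** If $Z\ge2\alpha$, then $D\ge4\alpha^2n\ge2k_0$. Also $\Pr[D\ge2k_0]\le\Pr[D\ge k_0]^2$. Indeed, once $k_0$ distinct elements have appeared, the remaining draws must themselves contain $k_0$ distinct elements. Taking the geometric mean of this bound and (8),
$$S\le3\Pr[Z\ge2\alpha]\le5e^{-n^{1/3}}\Pr[D\ge k_0].$$
This is at most half of the margin in (7). So the expected error is at most $emp$, and is strictly less if $\Pr[D\ge k_0]>0$. By (6), $emp\le3\alpha$.

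**Case 2: $z>\alpha$.** By (6), $emp\ge\alpha/6\ge n^{-1/4}$. Theorem 2 gives $\mathrm E\|p-q^0\|_1\ge emp-k_0/n$. Combining this with (1) and Proposition 1,
$$\mathrm E\Delta\le-c_1\alpha^3/216+err(n)+k_0/n\le-c_1\alpha^3/450 .$$
The function $\log\theta$ is $(\log^3n)$-Lipschitz. Outside the event in (8) we therefore have $|\theta(Z)-\theta(z)|\le n^{-1/4}\theta(z)$. Moreover, $\theta(Z)\le e^{-\log^2n}$ when $Z<2\alpha$. Hence
$$S\ \le\ \theta(z)\big(\mathrm E\Delta+3n^{-1/4}\big)+n^{-\omega(1)}\ \le\ -\theta(z)\,c_1\alpha^3/500+n^{-\omega(1)}. \tag{9}$$

Suppose first that $z<3\alpha$. By (8) and $D\ge nZ^2$, we have $\Pr[D\ge k_0]\ge1/2$, so the margin in (7) exceeds $S$. The expected error is less than $emp$, and $emp\le9\alpha$ by (6).

Suppose instead that $z\ge3\alpha$, so that $\theta(z)=1$. Then $S<0$, and by Theorem 2 the expected error is less than $emp$. The first inequality of (9) also bounds it by $\mathrm E\|p-\mathcal A\|_1+4n^{-1/4}\le opt(p,n)+9\alpha$. ∎

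## B Proof of Lemma 1

Let $j=\lceil\lambda+\kappa\rceil-1=\lambda+\kappa+\rho(\lambda)-1$ and $\mu=\lambda-s$. Then $\mathrm E\,sg(Y+1-\lambda)=2\Pr[Y\ge j]-1$, which equals $1$ if $j=0$. For $j\ge1$, the derivative of $\Pr[Poi(u)\ge j]$ in $u$ is $poi(u,j-1)$. Fact 1.1 therefore gives
$$\Pr[Y\ge j]-\tfrac12=\vartheta_j\,poi(j,j)+\int_j^\mu poi(u,j-1)\,du. \tag{10}$$

(a) Here $\mu\ge j-2\kappa$. On $[j-2\kappa,j]$ the integrand is at most $e^{2\kappa}poi(j,j)$. So (10) is at least $(\frac13-2\kappa e^{2\kappa})\,poi(j,j)$. The claim follows from $poi(j,j)\ge1/(e\sqrt j)$ and $j\le1+\lambda$.

(b) Here $|\mu-j|\le102$. By Stirling's formula, $poi(j,j)$ and the integrand both equal $(1+o(1))/\sqrt{2\pi\lambda}$. So (10) equals $(\frac13+\mu-j+o(1))/\sqrt{2\pi\lambda}$, and $\mu-j=1-\kappa-\rho(\lambda)-s$. ∎

## C Proof of Proposition 1

### C.1 Every hard distribution can be de-noised

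Let $\zeta=emp(p,n)\in[n^{-1/4},2]$. Let $t=B/\zeta^2$ for a large constant $B$, so that $B/4\le t\le B\sqrt n$. Put $\phi(y)=\min(y/t,1)$, and estimate $p(a)$ by $(N_a-\kappa\phi(N_a))/n$. This rule ignores labels, so its expected error is at least $opt(p,n)$. By (2), its gain is at least $\kappa\sum_a\gamma_a$, where
$$\gamma_a=\mathrm E[\phi(N_a)\,sg(N_a-\lambda_a)].$$

Suppose that $\lambda_a\le t/2$, and let $X\sim Bin(n-1,p(a))$. The identity $\mathrm E[N_aF(N_a)]=\lambda_a\mathrm EF(X+1)$ gives
$$\gamma_a\ge\frac{\lambda_a}t\Big(\mathrm E\,sg(X+1-\lambda_a)-\Pr[X+1>t]\Big)\ge\frac{\lambda_a}t\Big(\frac{c_0}{\sqrt{1+\lambda_a}}-\frac{2t}n-\frac3t\Big)\ge\frac{c_0\,v(\lambda_a)}{2t}.$$
The middle step uses Lemma 1(a), Fact 1.2 and Chebyshev's inequality. The last step holds when $B$, and then $n$, are large.

Suppose that $t/2<\lambda_a\le n/2$. Then $N_a$ has variance at least $t/4$, so (3) and Fact 1.3 give $\gamma_a\ge-3/\sqrt t$. There are at most $2n/t$ such elements. At most one element has $\lambda_a>n/2$, and it has $\gamma_a\ge-1\ge-n/t^{3/2}$.

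By (5), $\sum_{\lambda_a\le t/2}v(\lambda_a)\ge n\zeta/3-n\sqrt{2/t}\ge n\zeta/4$. Altogether,
$$emp(p,n)-opt(p,n)\ge\kappa\Big(\frac{c_0\zeta}{8t}-\frac7{t^{3/2}}\Big)=\kappa\Big(\frac{c_0}{8B}-\frac7{B^{3/2}}\Big)\zeta^3,$$
and the coefficient is positive for large $B$.

### C.2 The exponent is optimal

Let $k=\lfloor\zeta^2n\rfloor$, and choose $p$ uniformly from the simplex on $k$ elements. The count of a given element has
$$\Pr[N=j]=\binom{n-j+k-2}{k-2}\Big/\binom{n+k-1}{k-1}\le\zeta^2e^{-\zeta^2j/3},$$
as one sees from the term $j=0$ and the ratios of consecutive terms.

Given the sample, an element with count $j$ has $\lambda_a\sim n\cdot\mathrm{Beta}(j+1,\,n-j+k-1)$. The median of this law lies between its mode and its mean [GM77], and hence within $1+\zeta^2j$ of $j$. The law is log-concave, so its density is at most the reciprocal of its standard deviation. For $j\le n/2$ this is $O(1/\sqrt{j+1})$. Reporting $j$ in place of the median thus costs $O((1+\zeta^2j)^2/\sqrt{j+1})$, and the average of this over $j$ is $O(\zeta)$. Counts above $n/2$ have exponentially small probability.

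On average over $p$, no learner can therefore improve on the empirical distribution by more than $(k/n)\,O(\zeta)=O(\zeta^3)$. Applying this to $\mathcal A$ and using (1), the nonnegative variable $emp(p,n)-opt(p,n)$ has mean $O(\zeta^3)$ for large $n$.

Every such $p$ has $emp(p,n)\le\sqrt{k/n}\le\zeta$. Since $\Pr[N=j]\le\zeta^2$ for all $j$, we have $\mathrm E\sqrt N=\Omega(1/\zeta)$. By (6), $emp(p,n)$ has mean $\Omega(\zeta)$, so it is $\Theta(\zeta)$ with constant probability. Markov's inequality now gives a single $p$ with both properties. ∎

## D Proof of Theorem 2

We first prove Lemma 2, then analyze the two steps of Algorithm 1 separately, and finally add their gains.

### D.1 Cancelling the sawtooth

*Proof of Lemma 2.* In this proof $o(1)$ refers to $L\to\infty$, uniformly in $x$ and $\lambda$.

**A periodic correction.** Let $\rho^*(u)=\sup_{|w-u|\le2\kappa}\rho(w)$. Outside a set of measure $4\kappa$ in each period, $\rho^*\le\rho+2\kappa$. So $\rho^*$ has mean at most $0.56$. Let $\xi(u)$ be the average of $\rho^*$ over $[u-\kappa,u+\kappa]$, minus this mean. Then $\xi$ is continuous and periodic, has mean zero, and satisfies $|\xi|\le1$ and
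$$\xi(u)\ge\rho(w)-0.56\qquad\text{whenever }|u-w|\le\kappa. \tag{11}$$

Let $\chi$ be the trapezoidal function that equals $1$ on $[\sqrt L/2,200L]$ and vanishes outside $[\sqrt L/4,400L]$. With $\beta=L/(L-1)$, define
$$\Psi^*(\mu)=\chi(\mu)\,\xi(\beta\mu),\qquad C^*(\mu)=-\int_\mu^\infty\Psi^*(u)\,\frac{du}u .$$
The function $\xi(\beta u)$ has an antiderivative bounded by $1$. The function $\chi(u)/u$ has supremum and total variation $O(L^{-1/2})$. Integration by parts gives $|C^*|=O(L^{-1/2})$.

**Poisson approximation.** Apply Fact 1.4 to the compactly supported function $e^{u/2}\Psi^*(u)/u$. This gives a polynomial $P$ with
$$|\Psi^*(u)/u-e^{-u}P(u)|\le e^{-u/2}/L\qquad\text{for all }u>0.$$
Let $C(\mu)=-\int_\mu^\infty e^{-u}P(u)\,du$. This is $e^{-\mu}$ times a polynomial, so it equals $\sum_jc(j)\,poi(\mu,j)$ for a finitely supported $c$. We have $|C-C^*|\le2/L$ and $|\Psi-\Psi^*|\le1/L$. Hence $|C|\le\delta$ and $|\Psi|\le2$ for large $L$.

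It remains to prove (4). Write $s=\lambda/x$ and $\mu=\lambda-s$. By (3),
$$G(\lambda,x)=f(\lambda+\kappa)\,\mathrm E\,sg(Y+1-\lambda)+\mathrm E|f(Y+1)-f(\lambda+\kappa)|. \tag{12}$$

**Case 1: $\lambda\le\sqrt L$.** Here $s\le\kappa$, so Lemma 1(a) gives $G\ge c_0L^{1/3}/(1+\sqrt L)^{1/2}$. This tends to infinity, and (4) follows.

**Case 2: $\lambda>\sqrt L$ and $s\le100$.** Here $f(\lambda+\kappa)/\sqrt\lambda=1+o(1)+L^{1/3}/\sqrt\lambda$. The right side of Lemma 1(b) is bounded, and it is positive if $s\le1/4$. If $s>1/4$, then $L^{1/3}/\sqrt\lambda=o(1)$. Either way, $\sqrt{\pi/2}$ times the first term of (12) is at least $\frac43-\kappa-\rho(\lambda)-s-o(1)$.

By the central limit theorem, $f(Y+1)-f(\lambda+\kappa)$ tends in law to a centered Gaussian of variance $1/4$. By Fatou's lemma, $\sqrt{\pi/2}$ times the second term of (12) is at least $\frac12-o(1)$.

Finally, $\chi(\mu)=1$ and $\beta\mu-\lambda=s(x-L)/(L-1)$, which lies in $[0,200\eta]=[0,\kappa]$. So (11) gives $\Psi(\mu)\ge\rho(\lambda)-0.56-o(1)$. The sawtooth cancels, and the left side of (4) is at least
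$$\tfrac43+\tfrac12-0.01-0.56-s-o(1)\ \ge\ 1.2-s .$$

**Case 3: $s>100$.** By Fact 1.3,
$$\mathrm E\,sg(Y+1-\lambda)\ge1-2\Pr[Y\le\lambda]\ge-\big(\sqrt{2/\pi}\,s+1\big)/\sqrt\mu .$$
Since $\lambda\ge100L$, we have $f(\lambda+\kappa)\le(1+o(1))\sqrt\mu$. By (12) and $\Psi\ge-2$, the left side of (4) is at least $-1.01s-3.3$. This exceeds $1.2-1.1s$. ∎

### D.2 The gain from a heavy element

**Proposition 2.** *For all large $n$ and every $p$, $\ gain(N'/n)\ge\epsilon\sum_au_a\Pr[M_a\in W]$.*

Fix $a$ with $0<p(a)<1$, and write $M=M_a$ and $\Lambda=\Lambda_a$. Generate the sample in two stages. First choose the positions of the $M\sim Bin(n,\Lambda/n)$ draws that differ from $a$. Then fill them, in order, from an independent i.i.d. sequence drawn from $p$ conditioned to differ from $a$.

Condition on this sequence beginning with given distinct elements $b_1,\dots,b_d$. This does not affect the law of $M$. Write $\lambda_i=\lambda_{b_i}$, $r_i=\lambda_i/\Lambda$ and $Y_i=N_{b_i}-1$, so that $\sum_ir_i\le1$. Given $M=m\ge d$, the $Y_i$ are the counts of cells of probabilities $r_i$ in $m-d$ independent draws.

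Since $N_a-\lambda_a=\Lambda-M$, the change to $N'_a$ reduces its error by $\epsilon H\,\mathrm{sign}(M-\Lambda)$ if $|M-\Lambda|\ge\frac12$. Otherwise it increases the error by at most $\epsilon|H|$. Together with (2), this shows that when $M\in W$ the seed step reduces the total error of the counts by at least $\epsilon\Gamma$, where
$$\Gamma=\sum_{i=1}^df(Y_i+1)\,sg(Y_i+1-\lambda_i)+H\,\mathrm{sign}(M-\Lambda)-2|H|\,\mathbf 1\{|M-\Lambda|<\tfrac12\}. \tag{13}$$
We first analyze $\Gamma$ when $M$ is Poisson.

**Lemma 3.** *Let $d$ be sufficiently large. Let $\Lambda>0$, let $r_i\ge0$ with $\sum_ir_i\le1$, and put $\lambda_i=\Lambda r_i$. Let $M\sim Poi(\Lambda)$, with the $Y_i$ distributed as above given $M$. Then $\mathrm E[\Gamma\mid M\in W]\ge d/20$.*

*Proof.* Asymptotic notation now refers to $d\to\infty$. Implied constants may depend on $L$ and $c$, but not on $\Lambda$ or $r$. On the interval $I=[T,(1+\eta)T]$ define
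$$h(m)=\sqrt T\Big(\sum_iC((m-d)r_i)+4\delta d\,\ell(m)\Big).$$
Let $A=\delta d\sqrt T$, which has order $d^{3/2}$. Since $|C|\le\delta$, we have $|h|\le5A$ on $I$. We also have $h\ge A$ on the first quarter of $I$, and $h\le-A$ on the last quarter.

Given $M=m\in W$, the law of $Y_i$ is within $r_i$ of $Poi((m-d)r_i)$ by Fact 1.2, and these errors sum to at most $1$. Changing one of the $m-d$ draws changes $\sum_ic(Y_i)$ by $O(1)$, so this sum has variance $O(d)$ by the Efron–Stein inequality. Therefore
$$\mathrm E[H\mid M=m]=h(m)+O(\sqrt d),\qquad \mathrm E\big[|H|\mid M=m\big]\le5A+O(d)\le6A. \tag{14}$$

**Case 1: $\Lambda\notin I$.** Suppose that $\Lambda<T$, so that $\mathrm{sign}(M-\Lambda)=1$ on $W$. The weights $\Lambda^m/m!$ decrease on $W$. Beyond the first eighth of $I$, consecutive weights have ratio at most $1/(1+\eta/8)$. So given $M\in W$, the variable $M$ lies in the first quarter of $I$ with probability $1-e^{-\Omega(d)}$.

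The event $|M-\Lambda|<\frac12$ is possible only if $\Lambda>T-\frac12$. In that case $\Pr[M\in W]\ge\frac13$, and the event has conditional probability $O(d^{-1/2})$. The sum in (13) is always $O(d)$. By (14),
$$\mathrm E[\Gamma\mid M\in W]\ge A-O(d)\ge d .$$
If $\Lambda>(1+\eta)T$, the sign is $-1$ and the weights increase on $W$. The same argument then applies with the last quarter of $I$.

**Case 2: $\Lambda\in I$.** Let $x=\Lambda/d\in[L,(1+\eta)L]$ and $\mu_i=(\Lambda-d)r_i=\lambda_i-\lambda_i/x$. Let $\tau_-=\Pr[M<T]$, $\tau_+=\Pr[M>(1+\eta)T]$ and $\tau=\tau_-+\tau_+$. We bound the contributions of the three terms of (13) to $\mathrm E[\Gamma\,;M\in W]$.

*The first term.* Given $M=m\in W$, the law of $Y_i$ is within $(1+|m-\Lambda|)r_i$ of $Poi(\mu_i)$. Since $f$ is bounded, this term contributes
$$\sum_iG(\lambda_i,x)+O(\sqrt d+d\tau).$$

*The third term.* By (14) and Fact 1.3, this term contributes at least $-12A/\sqrt T=-12\delta d$.

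*The second term.* Since $\mu C''(\mu)$ is bounded and $\sum_ir_i\le1$, we have
$$h''(m)=\sqrt T\sum_ir_i^2\,C''((m-d)r_i)=O(d^{-1/2})\qquad\text{on }I.$$
By (14) and Taylor's theorem, the second term contributes
$$h(\Lambda)\,\mathrm E[\mathrm{sign}(M-\Lambda);M\in W]+h'(\Lambda)\,\mathrm E[|M-\Lambda|;M\in W]+O(\sqrt d).$$
The first expectation equals $\mathrm E\,\mathrm{sign}(M-\Lambda)+\tau_--\tau_+$, and $|\mathrm E\,\mathrm{sign}(M-\Lambda)|\le1/\sqrt T$ by Fact 1.3.

If $\Lambda$ is in the first quarter of $I$, then $h(\Lambda)\ge A$ and $\tau_+=e^{-\Omega(d)}$. The last quarter is symmetric, and in the middle half $\tau=e^{-\Omega(d)}$. In every case $h(\Lambda)(\tau_--\tau_+)\ge A\tau-o(1)$. So the first product is at least $A\tau-5\delta d-o(1)$.

The second expectation equals $\sqrt{2\Lambda/\pi}+o(\sqrt d)+O(\sqrt{d\tau})$, by the central limit theorem and Cauchy–Schwarz. Also $h'(\Lambda)=O(\sqrt d)$, and
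$$h'(\Lambda)\sqrt\Lambda=\frac{\sqrt{Lx}}{x-1}\sum_i\Psi(\mu_i)-\frac{8\delta d}\eta\sqrt{\frac xL}\ \ge\ \sum_i\Psi(\mu_i)-2\eta d-\frac{9\delta d}\eta ,$$
because $\sqrt{Lx}/(x-1)$ is within $\eta$ of $1$ and $|\Psi|\le2$.

*The total.* Since $\sum_i\lambda_i/x=d\sum_ir_i\le d$, Lemma 2 gives
$$\sum_iG(\lambda_i,x)+\sqrt{2/\pi}\sum_i\Psi(\mu_i)\ge0.1\sqrt{2/\pi}\;d\ge0.079\,d .$$
Collecting terms,
$$\mathrm E[\Gamma\,;M\in W]\ge\big(0.079-2\eta-9\delta/\eta-17\delta-o(1)\big)\,d+\big(A\tau-O(d\sqrt\tau)\big).$$
The coefficient of $d$ exceeds $0.06$, because $\delta\le\eta/1000$. The last bracket is a quadratic in $\sqrt\tau$ whose minimum is $-O(d^2/A)=-O(\sqrt d)$. Hence $\mathrm E[\Gamma\,;M\in W]\ge d/20$, and conditioning on $M\in W$ only increases this. ∎

*Proof of Proposition 2.* Now $d\ge40$ is fixed and $n\to\infty$. For $M\sim Bin(n,\Lambda/n)$, the probability that $M=m$ is proportional to
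$$\frac{n(n-1)\cdots(n-m+1)}{n^m}\cdot\Big(1-\frac\Lambda n\Big)^{-m}\cdot\frac{\Lambda^m}{m!}.$$
If $\Lambda\le\sqrt n$, the first two factors tend to $1$ uniformly on $W$. If $\Lambda>\sqrt n$, the binomial and Poisson laws conditioned on $W$ both give mass $1-o(1)$ to the largest point of $W$. So the two conditional laws are within $o(1)$ in total variation, uniformly in $\Lambda\in(0,n)$.

Since $|\Gamma|$ is bounded by a constant, Lemma 3 gives $\mathrm E[\Gamma\mid M\in W]\ge1$ for binomial $M$ and all large $n$. The probabilities of the distinct tuples $(b_1,\dots,b_d)$ sum to $u_a$, and the events $M_a\in W$ are disjoint for different $a$. Summing over the tuples and over $a$ proves the proposition. ∎

### D.3 Spreading the gain

We will use the following bound. If $\Lambda_a\le3T$ and $n\ge6T$, then
$$\Pr[M_a\ge T]\le\binom nT\Big(\frac{\Lambda_a}n\Big)^T\le\Big(1-\frac{\Lambda_a}n\Big)^{-n}\Pr[M_a=T]\le e^{6T}\Pr[M_a\in W]. \tag{15}$$

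**Proposition 3.** *For all large $n$ and every $p$,*
$$gain(N''/n)\ \ge\ \frac{\epsilon'}n\sum_{a:\,\Lambda_a>3T}u_a\,p(a)^{10}\ -\ \frac\epsilon2\sum_{a:\,\Lambda_a\le3T}u_a\Pr[M_a\in W].$$

*Proof.* Let $g(j)=\binom n{j-10}/\binom nj$, with $g(j)=0$ for $j<10$. Then $g(j)\le j^{10}$, so $\epsilon'g\le\kappa$. Given any value $N_a\le n-T$, the element $a$ is eligible with probability $u_a$. By (2), it contributes at least
$$\epsilon'u_a\,\mathrm E\big[g(N_a)\,sg(N_a-\lambda_a)\,;\ M_a\ge T\big] \tag{16}$$
to the gain. If $\Lambda_a\le3T$, this is at least $-\epsilon'n^{10}u_a\Pr[M_a\ge T]$. By (15), that is at least $-\frac\epsilon2u_a\Pr[M_a\in W]$.

Now let $\Lambda_a>3T$. Shifting the index of summation by $10$, the expectation in (16) equals
$$\Big(\frac{p(a)}{1-p(a)}\Big)^{10}\,\mathrm E\big[sg(N_a+10-\lambda_a)\,;\ M_a\ge T+10\big]. \tag{17}$$
Let $\sigma^2\le\Lambda_a$ be the variance of $N_a$, and let $\Phi$ be the standard Gaussian distribution function. If $\sigma\le3$, Chebyshev's inequality gives $\Pr[N_a\ge\lambda_a-9]\ge8/9$. If $\sigma>3$, Fact 1.3 and the concavity of $\Phi$ on $[0,3]$ give
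$$\Pr[N_a\ge\lambda_a-9]\ge\Phi(9/\sigma)-\frac1{2\sigma}\ge\frac12+\frac{0.9}\sigma .$$
In both cases $\mathrm E\,sg(N_a+10-\lambda_a)\ge1/(2+\sqrt{\Lambda_a})$. By the Chernoff bound, $\Pr[M_a<T+10]\le e^{-\Lambda_a/8}$. Since $T$ is large, the expectation in (17) is at least
$$\frac1{2+\sqrt{\Lambda_a}}-e^{-\Lambda_a/8}\ge\frac1{\Lambda_a}\ge\frac1n .$$
So (16) is at least $\epsilon'u_a\,p(a)^{10}/n$. ∎

### D.4 Proof of Theorem 2

The seed step changes at most $d+1$ counts, each by at most $\kappa$. The spread step changes the counts by at most $\epsilon'\sum_aN_a^{10}\le\kappa$ in total. Only observed elements are affected. So $q^0$ is nonnegative and $\|q^0-\hat p\|_1\le k_0/n$.

By convexity, $2\,gain(q^0)\ge gain(N'/n)+gain(N''/n)$. Add Propositions 2 and 3. An element with $\Lambda_a>3T$ contributes at least $\epsilon'u_a\,p(a)^{10}/n$. An element with $\Lambda_a\le3T$ contributes at least $\frac\epsilon2u_a\Pr[M_a\in W]$, which by (15) is at least $\epsilon'n^{10}u_a\Pr[M_a\ge T]$. Since $u_a\Pr[M_a\ge T]$ is the probability that $a$ is eligible,
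$$2\,gain(q^0)\ge\frac{\epsilon'}n\sum_ap(a)^{10}\,\Pr[a\text{ is eligible}].$$

Condition on any vector of counts with $D\ge k_0=T+1$, and fix $a$. The draws that differ from $a$ include at least $T\ge d$ distinct elements, and they appear in uniformly random order. So $M_a\ge T$, and the first $d$ of these draws are distinct with probability at least $n^{-d}$. Hence $\Pr[a\text{ is eligible}]\ge n^{-d}\Pr[D\ge k_0]$, and
$$emp(p,n)-\mathrm E\|p-q^0\|_1\ \ge\ \tfrac14\,\epsilon\,e^{-6T}\,n^{-d-12}\,\|p\|_\infty^{10}\,\Pr[D\ge k_0].$$
Since $k_0\ge d+13$, the coefficient exceeds $n^{-k_0}$ for all large $n$. ∎
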